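\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\oX}{\overline{\mathcal X}}
\newcommand{\G}{\mathcal G}
\newcommand{\hG}{\hat{\mathcal G}}
\newcommand{\T}{\mathcal T}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{How Well Can $N$ Populations Replace\\ a Congestion Game with $I$ Players?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
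The equilibria of an atomic splittable congestion game with $I$ players can be estimated from an auxiliary game with $N$ populations, built once and then used for many tariffs. We determine the best worst-case accuracy of this approach. The populations may be atomic or nonatomic, with arbitrary convex action sets and concave utilities, subject to the same bounds on action size and total mass as the players. For any fixed number $T\ge10$ of resources, the minimax error on the aggregate load, over affine tariffs with slopes in $[\beta,2\beta]$ and convex coupling constraints, has order $\sqrt{I-N}$. In the worst case, one Wardrop population is therefore as accurate, up to a constant factor, as the best game with $I/2$ populations. With bounded tariffs and no coupling constraint, the order remains $\sqrt I$ for $N$ up to a constant times $I^{1/4}$. We also characterize the reductions that make no error, for every $T$ and for semialgebraic or, more generally, o-minimal data. Two such games have the same loads under all differentiable convex tariffs with positive slopes if and only if they have the same total demand and the same distribution of connected blocks of individual atomic demands.
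\end{abstract}

\section{Introduction}

\paragraph{Motivation}
An operator who designs tariffs for a network must predict the equilibrium load for many tariffs and capacity constraints. With thousands of heterogeneous users, it is natural to replace the game by a smaller one. Wan, Jacquot, Beaude and Oudjane \cite{WJBO} do so by grouping the $I$ atomic players into $N$ homogeneous nonatomic populations. Their bound on the error in the total load has two terms. One measures the heterogeneity within the groups. The other, of order $\sqrt I$, comes from passing from Nash to Wardrop equilibrium. They then ask how to choose the groups, their action sets and their utilities, and how to balance $N$ against accuracy.

We study this question for the error itself, and for a class of auxiliary games much wider than those obtained by clustering. If the original players were price takers, one well-chosen population would reproduce their load exactly. An atomic player, however, faces a marginal price that depends on her own demand. One may hope to capture this effect with a moderate number of populations, by giving them market power and specially designed preferences. We show that in the worst case this cannot be done, and we identify the information about individual players that an exact reduction must keep.

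\paragraph{Related works}
The convergence of Nash equilibria to Wardrop equilibria goes back to Haurie and Marcotte \cite{HM}. Bounds of relative order $I^{-1/2}$ under coupling constraints are proved in \cite{PGPKL,WJBO,JWBO}. Cont and Hu \cite{CH} study a related trade-off between heterogeneity and mean-field error in multi-player games. These are upper bounds for particular constructions. We know of no earlier lower bound that applies to arbitrary auxiliary populations.

Sparsification theorems \cite{JLLS,RR} approximate a sum of norms by a few reweighted summands. The populations considered here need not resemble any player, and each may encode an unlimited amount of information. Lower bounds based on selecting summands or on counting parameters therefore do not apply.

Exact aggregation of price takers is a classical subject \cite{Gorman}; see \cite{SU} for a recent treatment. For strategic players, Bergstrom and Varian \cite{BV} give conditions under which an equilibrium aggregate does not depend on the distribution of characteristics. Varying the slope of a price function to reveal market power is an idea of Bresnahan \cite{Bres}, and Radon transforms are used in \cite{DHK} to identify random coefficients from aggregate demand.

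Our proofs borrow several ideas. The rigidity of Minkowski summands along triangular faces is due to Shephard \cite{Shephard}. The kernel argument producing $I-N$ is standard in the theory of widths \cite{Pinkus}. Rotating a line to extract moments from a sum over its intersections with several graphs appears in converses of Abel's theorem \cite{Wood}, and spanning trees appear in multivariate Lagrange inversion \cite{BR}.

\paragraph{Main contributions}
\begin{itemize}
\item We prove that the minimax error of $N$ populations has order $\sqrt{I-N}$ for all $1\le N\le I$ (Thm.~\ref{th:main}-(1)). This holds for fixed $T\ge10$, affine tariffs with slopes in $[\beta,2\beta]$ and arbitrary intercepts, and convex coupling constraints. The order $\sqrt I$ in \cite{WJBO} is thus unavoidable even with $I/2$ populations.
\item We show that the obstruction does not need extreme prices or tight constraints. With bounded intercepts and no coupling constraint, the error still has order $\sqrt I$ for $N$ up to a constant times $I^{1/4}$ (Thm.~\ref{th:main}-(2)).
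\item We characterize exact reductions (Thm.~\ref{th:exact}). For all games of our model, the loads under affine tariffs determine the distribution of the connected blocks of the atomic players' demands. For o-minimal data, this distribution and the total demand form a complete invariant.
\end{itemize}

Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:results} states the results and constructs the games used in the lower bounds. Sec.~\ref{sec:ev} applies the characterization to electric vehicle charging. The longer proofs are in the appendices.

\section{Congestion Games with Weighted Populations}\label{sec:model}

\subsection{Model and equilibria}

The resources are $\T=\{1,\dots,T\}$, and $(e_t)$ is the canonical basis of $\R^T$. Norms without a subscript are Euclidean, products of vectors are taken coordinatewise, and $\|x\|_a^2=\sum_ta_tx_t^2$.

\begin{definition}
A \emph{game} is a finite family of populations. Population $n$ has:
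\begin{itemize}
\item a weight $w_n>0$;
\item a nonempty compact convex action set $\X_n\subset\R_+^T$;
\item a bounded, concave, upper semicontinuous utility $u_n:\X_n\to\R$;
\item an index $\kappa_n$, equal to $1$ if it is \emph{atomic} and to $0$ if it is \emph{nonatomic}.
\end{itemize}
The \emph{load} of a profile $(x_n)\in\prod_n\X_n$ is $X=\sum_nw_nx_n$. An \emph{$I$-player game} has $I$ populations, all with $w_n=\kappa_n=1$.
\end{definition}

The operator chooses a closed convex \emph{coupling set} $A\subset\R^T$ and a \emph{tariff} $c(X)=(c_t(X_t))_t$, where each $c_t$ is convex and differentiable with $c_t'>0$. A profile is feasible if its load lies in $A$.

\begin{definition}
An \emph{equilibrium} is a feasible profile $x$ such that, for every feasible profile $y$,
\begin{equation}\label{eq:vi}
\sum_nw_n\big[\ip{c(X)+\kappa_nc'(X)x_n}{y_n-x_n}-u_n(y_n)+u_n(x_n)\big]\ge0 .
\end{equation}
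\end{definition}

For an $I$-player game, this is the variational Nash equilibrium used in \cite{WJBO}. When all $\kappa_n$ vanish, it is their symmetric variational Wardrop equilibrium. An atomic population of integer weight represents that many identical players acting symmetrically.

The \emph{affine tariff} $(b,a)$, with $b\in\R^T$ and $a\in(0,\infty)^T$, is $c(X)=b+aX$. As for Cournot games with affine demand \cite{MS}, condition \eqref{eq:vi} then says that $x$ minimizes the convex potential
\[
\mathcal V(x)=\ip bX+\tfrac12\|X\|_a^2+\sum_nw_n\big(\tfrac{\kappa_n}2\|x_n\|_a^2-u_n(x_n)\big)
\]
over the feasible profiles. If there is a feasible profile, the equilibrium load exists and is unique.

\subsection{Surplus and demand}

We write $q$ for the opposite of a price vector and call it a \emph{signal}. Define
\begin{equation}\label{eq:surplus}
\psi_n(q,a)=w_n\max_{x\in\X_n}\big[\ip qx+u_n(x)-\tfrac{\kappa_n}2\|x\|_a^2\big],\qquad\Psi=\sum_n\psi_n .
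\end{equation}
These functions are convex in $q$. The \emph{total demand} is $\nabla_q\Psi$, defined for almost every $q$. The convex conjugate of $\Psi$ in $q$ is denoted by $\Psi^*$.

\begin{lemma}\label{lm:dual}
(1) $X$ is an equilibrium load for $(c,A)$ if and only if it minimizes $\ip{c(X)}{\cdot}+\Psi^*(\cdot,c'(X))$ on $A$, with a finite value.

(2) Fix $a$, let $A=\R^T$, and put $V(b)=-\min\mathcal V$. Then $-\nabla V(b)$ is the equilibrium load for $(b,a)$, and
\[
\Psi(q,a)=\max_b\big[V(b)-\tfrac12\|q+b\|_{1/a}^2\big].
\]
The maximum is attained at $b=-q-aX$ for any $X\in\partial_q\Psi(q,a)$.
\end{lemma}

\begin{proof}
$\Psi^*(X,a)$ is the minimum of $\sum_nw_n(\frac{\kappa_n}2\|x_n\|_a^2-u_n(x_n))$ over the profiles with load $X$. Freezing $c(X)$ and $c'(X)$ in \eqref{eq:vi} gives (1). By Fenchel duality, $V(b)=\min_q[\Psi(q,a)+\frac12\|q+b\|^2_{1/a}]$. A point $q$ attains this minimum exactly when $-(q+b)/a\in\partial_q\Psi(q,a)$, and this vector is then the equilibrium load. This gives (2).
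\end{proof}

\section{Replacing a Large Game by a Small One}\label{sec:results}

\subsection{The optimal error}

Fix $m,\beta>0$. Let $\G$ be an $I$-player game whose actions have norm at most $m$. An \emph{auxiliary game of size $N$} is any game $\hG$ with at most $N$ populations, total weight at most $I$, and actions of norm at most $m$. It may depend on $\G$ in any way, but not on the tariff or on the coupling set.

Denote the equilibrium loads of the two games by $X$ and $\hat X$. We use two measures of error:
\begin{itemize}
\item $\err(\G,\hG)$ is the supremum of $\|X-\hat X\|$ over $b\in\R^T$, $a\in[\beta,2\beta]^T$, and all coupling sets for which $\G$ has a feasible profile. It is infinite if $\hG$ has no feasible profile for one of these sets.
\item $\err_0(\G,\hG)$ is the same supremum restricted to $A=\R^T$ and $\|b\|\le4\beta mI$. The intercepts are then of the same order as the largest possible congestion term $aX$.
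\end{itemize}
Set
\[
E(I,N)=\sup_\G\inf_{\hG}\err(\G,\hG),\qquad E_0(I,N)=\sup_\G\inf_{\hG}\err_0(\G,\hG).
\]

\begin{theorem}[Optimal error of $N$ populations]\label{th:main}
For every $T\ge10$ there is $\gamma_T>0$, depending only on $T$, such that:

(1) for all $1\le N\le I$,
\[
\gamma_T\,m\sqrt{I-N}\le E(I,N)\le m\sqrt{2(I-N)}\ ;
\]
(2) for all $1\le N\le\gamma_TI^{1/4}$,
\[
\gamma_T\,m\sqrt I\le E_0(I,N)\le m\sqrt I\ .
\]
The upper bounds hold for every $T$. The lower bounds hold already for players with zero utilities and polytopes as action sets.
\end{theorem}

\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For the upper bound, it suffices to keep $N-1$ players and merge all the others into one nonatomic population. The content of the theorem is that no other design improves on this by more than a constant factor in the worst case.

The two lower bounds complement each other. The game used in (1) has exponentially many vertices, and the intercepts needed to detect an error are not bounded in advance. The game used in (2) has $O(N)$ types of players, each with $O(N)$ vertices. It is therefore reproduced exactly by $O(N)$ atomic populations, while $N$ populations leave an error of the same order as a single one.

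\subsection{Games that cannot be reduced}\label{sec:hard}

By rescaling actions and costs, we may take $m=10$ and $\beta=1$. Throughout the proof of Thm.~\ref{th:main}, constants in $O(\cdot)$ depend only on $T$.

The construction rests on the following mechanism. Suppose that half of the players can move in direction $e_1+\theta e_2$ and the other half in direction $-e_1+\theta e_2$, with $\theta$ of order $I^{-1/2}$. A change of tariff slope can make all of them move, so that the load on resource 2 rises by about $\sqrt I$ although its price also rises by about $\sqrt I$. An auxiliary game can imitate this only by moving a demand of order $I$ between its populations. Its populations must therefore separate the two halves. We build many different splittings into one game, and link them so that each population must represent the same mixture of players in all of them. Too few mixtures cannot separate every splitting.

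The data are integers $J,\mu\ge1$ with $\mu J\le I$, numbers $H\ge1$ and $0<\theta\le H^{-1/2}$, and a nonempty finite set $\HH\subset[-1,1]^J$ such that
\[
\textstyle\sum_jh_j=0\quad\text{and}\quad\mu\|h\|_1=H\qquad\text{for all }h\in\HH .
\]
Let $M=|\HH|$. Choose nonnegative unit vectors $\nu_h$ in the span of $e_5,e_6,e_7$ with
\[
1-\ip{\nu_h}{\nu_{h'}}\ge\frac{20}{C_0M}\qquad(h\ne h').
\]
This is possible with an absolute constant $C_0\ge40$, since an octant of the 2-sphere contains $M$ points at mutual distances at least a constant times $M^{-1/2}$. Put $f_+=e_3$ and $f_-=e_4$. For $h\in\HH$ and $j\le J$, let $\sigma=\pm1$ be the sign of $h_j$, with $\sigma=1$ if $h_j=0$, and define
\[
v_j^h=(4+3\sigma)e_1+\nu_h+e_8+\tfrac jJe_9,\qquad d_j^h=|h_j|(\sigma e_1+\theta e_2),\qquad\Theta_j^h=v_j^h+\conv\{0,\ d_j^h,\ |h_j|f_\sigma\}.
\]
The game $\G$ has $\mu$ players of each type $j$, with action set
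\[
\X_j=\conv\Big(\{0\}\cup\bigcup_{h\in\HH}\Theta_j^h\Big)+[0,e_{10}].
\]
Any remaining player has action set $\{0\}$, and all utilities are zero. All actions are nonnegative and have norm less than $10$. Let $\oX=\mu\sum_j\X_j$ and $\Phi(q)=\max_{X\in\oX}\ip qX$.

\begin{proposition}[An accurate game separates every splitting]\label{pr:key}
There is $C_1\ge1$, depending only on $T$, with the following property. Let $C_1\le\ell\le L$, $P=C_0ML$ and $\delta\ge I$. Let $\mathcal B$ be the ball of radius $\rho=4(P+20LJ+\ell/\theta)$ centered at $0$. Let $\hG$ be an auxiliary game of size $N$, with total surplus $\hat\Psi$, such that:
\begin{itemize}
\item $|\hat\Psi(q,2\cdot\mathbf 1)-\Phi(q)|\le\delta$ for all $q\in\mathcal B$;
\item $\|X-\hat X\|\le\eps$ whenever $A=\R^T$, $a\in\{\mathbf 1,2\cdot\mathbf 1\}$ and $\|b\|\le\rho+20I$.
\end{itemize}
Then there are vectors $\pi_1,\dots,\pi_J\in\R_+^N$ with $\big|\|\pi_j\|_1-\mu\big|\le4\delta/L$ such that, for every $h\in\HH$,
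\begin{equation}\label{eq:key}
H\le C_1\Big(\Big\|\sum_jh_j\pi_j\Big\|_1+\theta H+\frac\eps\theta+\frac\delta\ell+\frac{J\delta}L\Big).
\end{equation}
\end{proposition}

\begin{proof}See Appendix~\ref{app:key}.\end{proof}

The vector $\pi_j$ describes how type $j$ is shared among the populations. No such sharing is assumed in the definition of $\hG$: it is forced by accuracy.

\subsection{Reductions without error}

Thm.~\ref{th:main} concerns the worst case. We now ask when a given game can be replaced exactly. Here $T\ge1$ is arbitrary, and no bound is imposed on the weights.

For an atomic population, let $x_n(q,a)$ be the unique maximizer in \eqref{eq:surplus}. This \emph{demand} is Lipschitz in $q$ and is the gradient of a convex function. Its Jacobian $G_n(q,a)$ is therefore defined, symmetric and positive semidefinite for almost every $q$.

\begin{definition}
Consider the graph with vertex set $\{t:G_{n,tt}>0\}$, in which $s\ne t$ are adjacent when $G_{n,st}\ne0$. A \emph{block} of population $n$ at $(q,a)$ is a pair $(S,z)$, where $S$ is a connected component of this graph and $z=(x_{n,t}(q,a))_{t\in S}$. The \emph{block distribution} of a game at $(q,a)$ gives each pair $(S,z)$ the total weight of the atomic populations having it as a block.
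\end{definition}

A block records a player's demand on a group of resources linked by her cross-price responses. We call games \emph{tame} if the action sets and utilities of their atomic populations are definable in a common o-minimal expansion of the real field \cite{vdD}. This covers all semialgebraic data, as well as logarithmic utilities on polytopes.

\begin{theorem}[Exact reductions]\label{th:exact}
Consider two games, a slope $a^0\in(0,\infty)^T$, and the following statements:

(a) the games have the same set of equilibrium loads for every tariff and every coupling set;

(b) they have the same load for $A=\R^T$, all $b\in\R^T$, and all $a$ in some neighborhood of $a^0$;

(c) at slope $a^0$ and for almost every $q$, they have the same total demand and the same block distribution.

Then (a)$\Rightarrow$(b)$\Rightarrow$(c). For tame games, the three statements are equivalent.
\end{theorem}

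\begin{proof}The first implication is immediate. For the others, see Appendices~\ref{app:nec} and~\ref{app:suf}.\end{proof}

\begin{corollary}\label{cor:exact}
Let $\G$ be an $I$-player game, and let $\G$ and $\hG$ satisfy (b).

(1) For each resource $t$ and almost every $q$, the number of atomic populations of $\hG$ is at least the number of distinct blocks $(S,z)$ of $\G$ with $t\in S$.

(2) Suppose that $\hG$ is an $I'$-player game. Suppose also that, at slope $a^0$, each player of either game has a real-analytic demand and has a block with $S=\T$ at some signal. Then the two games have the same players, up to their order and to additive constants in the utilities.
\end{corollary}

\begin{proof}
A population has at most one block containing $t$, which gives (1). In (2), analyticity implies that, at almost every $q$, each player has the single block $(\T,x_n(q,a^0))$ and distinct demand functions take distinct values. Each demand function thus has the same multiplicity in both games. It determines $\psi_n$ up to a constant, hence $\X_n$ and $u_n$ up to a constant by conjugation.
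\end{proof}

\section{Application to Electric Vehicle Charging}\label{sec:ev}

In the charging model of \cite{WJBO}, vehicle $i$ has a fixed energy need, lower and upper power bounds in each period, and utility $-\omega_i\|x-y_i\|^2$. Let $S_i$ be the set of periods in which its demand lies strictly between its bounds. At almost every signal, the Jacobian of its demand vanishes outside $S_i\times S_i$, where it equals
\[
\diag(d)-\frac{dd^\top}{\sum_{t\in S_i}d_t},\qquad d_t=\frac1{2\omega_i+a_t}.
\]
The vehicle thus has one block, on $S_i$, if $|S_i|\ge2$, and has none otherwise.

These data are semialgebraic. By Thm.~\ref{th:exact}, two fleets have the same Nash loads for all tariffs and coupling sets exactly when, at one slope and almost every signal, they have the same total demand and the same distribution of unsaturated charging schedules on two or more periods. If, on a set of signals of positive measure, $K$ vehicles have blocks containing a given period and charge at distinct powers in it, then an exact auxiliary game needs at least $K$ atomic populations, whatever their form.

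Merging identical vehicles is nevertheless not the only exact reduction.

\begin{example}
Take $K^2$ vehicles that differ only in their bounds for period 1. These bounds run through all pairs $(l_k,r_{k'})$ with $1\le k,k'\le K$, where $\max_kl_k<\min_kr_k$. The demand of each vehicle in period 1 is a common number clipped to its bounds, and the rest of its schedule is a common function of that demand. The distribution of demands therefore depends only on the separate distributions of the two bounds. The fleet is equivalent to $K$ atomic populations of weight $K$, with bounds $(l_k,r_k)$.
\end{example}

\section{Conclusion}

With at least ten resources, the best worst-case error of $N$ populations over the affine tariffs and coupling sets considered here has order $\sqrt{I-N}$. This leaves room for the computational benefit of clustering, since a merged population may be as costly to describe as the players it replaces. It shows, however, that for $N\le I/2$ a relative error $o(I^{-1/2})$ requires further restrictions on the players or on the operator's choices, or an auxiliary game adapted to those choices.

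We have not determined the order of $E$ for $T<10$, nor that of $E_0$ beyond $N$ of order $I^{1/4}$. We also leave open whether (c) implies (a) in Thm.~\ref{th:exact} without tameness.

\appendices

\section{Proof of Prop.~\ref{pr:key}: Separating the Splittings}\label{app:key}

If $\eps>1/\theta$, then $\eps/\theta\ge H$ and \eqref{eq:key} holds for any choice of the $\pi_j$. Assume $\eps\le1/\theta$.

Let $\psi(q)=(\psi_n(q,2\cdot\mathbf 1))_n\in\R^N$ be the vector of surpluses of $\hG$, padded with zeros if necessary. Errors in $\R^N$ are measured in the $\ell_1$ norm. All signals used below lie in $\mathcal B$.

Suppose that $\Phi$ is affine on a convex subset of $\mathcal B$. For $q,q'$ in this set and $\tau\in[0,1]$, the vector $\tau\psi(q)+(1-\tau)\psi(q')-\psi(\tau q+(1-\tau)q')$ has nonnegative entries, whose sum is at most $2\delta$. Hence, on such a set:
\begin{itemize}
\item[(R1)] along any segment, $\psi$ is within $2\delta$ of its chord;
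\item[(R2)] $\psi(q_1)+\psi(q_2)=\psi(q_3)+\psi(q_4)+O(\delta)$ whenever $q_1+q_2=q_3+q_4$.
\end{itemize}

\emph{Step 1: the shares.}
Let $q^0=-20LJe_9-Pe_{10}$. Then $\Phi(q^0+\lambda e_8)=\mu\sum_j(\lambda-20Lj)_+$. For $0\le j\le J$, set $\lambda_j=20Lj+10L$ and
\[
z_j=\frac{\psi(q^0+(\lambda_j+L)e_8)-\psi(q^0+\lambda_je_8)}L .
\]
Define $\pi_j=z_j-z_{j-1}$. Convexity gives $\pi_j\ge0$. The entries of $z_j$ sum to $\mu j$ up to $2\delta/L$, so $|\|\pi_j\|_1-\mu|\le4\delta/L$.

Now fix $h\in\HH$, and put
\[
q^h=q^0+P(\nu_h-e_8),\qquad q^*=q^h+\lambda_Je_8,\qquad\alpha_\sigma=\sum_j(\sigma h_j)_+\pi_j\quad(\sigma=\pm1).
\]
Call $\ip qv$ the value of a vertex $v$ at signal $q$. Adding $q^h-q^0$ to a signal leaves the values on $\Theta_j^h$ unchanged, and lowers those on $\Theta_j^{h'}$, $h'\ne h$, by at least $20L$. In particular:
\begin{equation}\label{eq:gap}
\text{at $q^*$, the vertices of $\Theta_j^h$ are tied and exceed all other vertices of $\X_j$ by at least $10L$.}
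\end{equation}
Write $\Delta(v)=\psi(q^*+v)+\psi(q^*-v)-2\psi(q^*)$.

\emph{Step 2: carrying the shares to $q^*$.}
Fix $\sigma$ and $r\in\{-L,0,L\}$, and let $k_j(r)=(\sigma h_j)_+r_+\in[0,L]$. For $\tau\in[0,1]$,
\[
\Phi\big(q^0+\lambda e_8+\tau(q^h-q^0+rf_\sigma)\big)=\mu\sum_j\big(\lambda-20Lj+\tau k_j(r)\big)_+ .
\]
This is affine on each rectangle $(\lambda,\tau)\in[\lambda_j,\lambda_j+L]\times[0,1]$. By (R2), the map $\lambda\mapsto\psi(q^h+rf_\sigma+\lambda e_8)$ has increment $Lz_j+O(\delta)$ over $[\lambda_j,\lambda_j+L]$.

Cut $[\lambda_0,\lambda_J+L]$ at the points $20Lj-k_j(r)$, $1\le j\le J$. The piece containing $[\lambda_j,\lambda_j+L]$ has length $O(L)$, and $\Phi$ is affine along it. By (R1), the increment of the map over any subinterval of this piece is $z_j$ times the length of the subinterval, up to $O(\delta)$. Summing from $\lambda_0$ to $\lambda_J$ gives
\[
\psi(q^*+rf_\sigma)-\psi(q^h+\lambda_0e_8+rf_\sigma)=\bar z+\sum_jk_j(r)\pi_j+O(J\delta),
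\]
where $\bar z$ does not depend on $r$. Take the second difference in $r$. The second term on the left contributes $O(\delta)$, because $\Phi$ vanishes on the corresponding segment. Thus
\begin{equation}\label{eq:long}
\Delta(Lf_\sigma)=L\alpha_\sigma+O(J\delta).
\end{equation}

\emph{Step 3: passing to the nearly parallel edges.}
Let $g_\sigma=\frac\sigma2e_1+\frac1{2\theta}e_2$, so that $\ip{g_\sigma}{d_j^h}=(\sigma h_j)_+$. For $|s|\le\ell$ and $|r|\le L$, adding $sg_\sigma+rf_\sigma$ to the signal changes the difference between two vertex values by less than $6L$. By \eqref{eq:gap},
\[
\Phi(q^*+sg_\sigma+rf_\sigma)=\tfrac H2\max(0,s,r)+\text{an affine function of }(s,r).
\]
Put $F(s,r)=\psi(q^*+\ell sg_\sigma+\ell rf_\sigma)$. Rule (R2), in the regions where the maximum equals $s$ and $r$ respectively, gives
\[
F(0,0)+F(1,0)=F(1,1)+F(0,-1)+O(\delta),\qquad F(0,0)+F(0,1)=F(1,1)+F(-1,0)+O(\delta).
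\]
Subtracting yields $\Delta(\ell g_\sigma)=\Delta(\ell f_\sigma)+O(\delta)$. By (R1), $\Delta(\ell f_\sigma)=\frac\ell L\Delta(Lf_\sigma)+O(\delta)$. With \eqref{eq:long}, we obtain
\begin{equation}\label{eq:short}
\Delta(\ell g_\sigma)/\ell=\alpha_\sigma+O(\omega),\qquad\text{where }\omega=\frac\eps\theta+\frac\delta\ell+\frac{J\delta}L .
\end{equation}

\emph{Step 4: two equilibria of $\G$.}
Define
\begin{align*}
a^+&=1,& x_j^+&=v_j^h+d_j^h,& q^+&=q^*+4e_1+\tfrac5\theta e_2-\ell(e_3+e_4),\\
a^-&=2,& x_j^-&=v_j^h,& q^-&=q^*+8e_1+\tfrac6\theta e_2-\ell(e_3+e_4).
\end{align*}
We claim that $x_j^\pm$ maximizes $\ip{q^\pm-a^\pm x_j^\pm}{\cdot}$ on $\X_j$. Along $d_j^h$,
\[
\ip{q^+-x_j^+}{d_j^h}=|h_j|\big(2-(1+\theta^2)|h_j|\big)\ge0,\qquad\ip{q^--2x_j^-}{d_j^h}=0 .
\]
The third vertex of $\Theta_j^h$ is worse than $x_j^\pm$ by at least $|h_j|(\ell-O(1))$. Since all actions have second coordinate at most $\theta$, \eqref{eq:gap} shows that the other vertices are worse by at least $10L-O(1)$. This proves the claim when $C_1$ is large enough.

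Let $X^\pm=\mu\sum_jx_j^\pm$. By the claim, $X^\pm$ is the equilibrium load of $\G$ for slope $a^\pm\mathbf 1$ and intercept $b^\pm=-q^\pm-a^\pm X^\pm$, and $\|b^\pm\|\le\rho+20I$. Moreover, $X^+-X^-=\theta He_2$, so
\begin{equation}\label{eq:violation}
\ip{q^--q^+}{X^+-X^-}=H .
\end{equation}

\emph{Step 5: the auxiliary game must move demand between populations.}
Let $y^\pm$ be equilibria of $\hG$ for these tariffs, with loads $Y^\pm$ and signals $\hat q^\pm=-b^\pm-a^\pm Y^\pm$. Then $\|Y^\pm-X^\pm\|\le\eps$ and $\|\hat q^\pm-q^\pm\|\le2\eps$. Adding the two equilibrium inequalities of population $n$ gives
\[
\ip{\hat q^--\hat q^+}{y_n^+-y_n^-}\le\kappa_n\ip{2y_n^--y_n^+}{y_n^+-y_n^-}\le30\|y_n^+-y_n^-\| .
\]
Define $R_t=(w_n(y_{n,t}^+-y_{n,t}^-))_n\in\R^N$. Sum over $n$ with weights $w_n$, and compare with \eqref{eq:violation}. Since $\|q^--q^+\|$, $\theta H$ and $\eps$ are all $O(1/\theta)$,
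\begin{equation}\label{eq:move}
H\le30\sum_t\|R_t\|_1+O(\eps/\theta).
\end{equation}

\emph{Step 6: the shares determine this movement.}
The affine functions
\[
\Lambda_n^\pm(q)=w_n\big[\ip q{y_n^\pm}+u_n(y_n^\pm)-\kappa_n\|y_n^\pm\|^2\big]
\]
lie below the entries of $\psi$. By optimality of $y_n^\pm$, the gap at $\hat q^\pm$ is at most $50w_n$; it is zero for the sign $-$. Therefore $\sum_n\Lambda_n^\pm(\hat q^\pm)\ge\ip{\hat q^\pm}{X^\pm}-\delta-50I$, and for all $q$,
\[
\sum_n\Lambda_n^\pm(q)\ge\ip q{X^\pm}-\eps\|q-\hat q^\pm\|-51\delta .
\]
Since $\psi-\Lambda^\pm$ has nonnegative entries, it follows that
\begin{equation}\label{eq:tangent}
\psi(q)=\Lambda^\pm(q)+O(\ell\omega)\qquad\text{if }\|q-q^*\|\le\ell/\theta\text{ and }\Phi(q)=\ip q{X^\pm}.
\end{equation}

By \eqref{eq:gap}, this applies with both signs at $q^*$ and at $q^*-\ell e_t$ for every $t\ge3$. Hence $R_t=O(\omega)$ for $t\ge3$. It also applies with the sign $+$ at $q^*+\ell g_\sigma$ and with the sign $-$ at $q^*-\ell g_\sigma$. Together with \eqref{eq:short}, this gives
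\[
\tfrac\sigma2R_1+\tfrac1{2\theta}R_2=\alpha_\sigma+O(\omega)\qquad(\sigma=\pm1).
\]
Consequently,
\[
R_1=\alpha_+-\alpha_-+O(\omega)=\sum_jh_j\pi_j+O(\omega),\qquad\|R_2\|_1\le\theta\|\alpha_++\alpha_-\|_1+O(\omega)\le\theta H+O(\omega).
\]
Substituting in \eqref{eq:move} proves \eqref{eq:key}.\qed

\section{Proof of Thm.~\ref{th:main}: The Optimal Error}\label{app:main}

\emph{Upper bounds.}
For $N=I$, take $\hG=\G$. Otherwise keep players $1,\dots,N-1$. Replace the others by a nonatomic population with weight $w=I-N+1$, action set $\frac1w\sum_{i\ge N}\X_i$ and utility
\[
u(y)=\frac1w\max\Big\{\sum_{i\ge N}u_i(x_i):x_i\in\X_i,\ \sum_{i\ge N}x_i=wy\Big\}.
\]
This utility is bounded, concave and upper semicontinuous. Let $\mathcal V$ be the potential of $\G$, and $Q(x)=\frac12\sum_{i\ge N}\|x_i\|_a^2$. Then $X$ and $\hat X$ are the loads of minimizers $x$ of $\mathcal V$ and $\hat x$ of $\mathcal V-Q$ over the feasible profiles of $\G$. Both functions are the sum of a convex function and $\frac12\|X\|_a^2$. Adding the two optimality inequalities gives
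\[
\beta\|X-\hat X\|^2\le\|X-\hat X\|_a^2\le Q(\hat x)-Q(x)\le\beta m^2w .
\]
Since $w\le2(I-N)$ and $w\le I$, both upper bounds follow.

\emph{Lower bound in (1).}
Let $N<I$. In Sec.~\ref{sec:hard}, take $J=I$, $\mu=1$, $H=I-N$ and $\theta=1/(10C_1\sqrt H)$. Let $\HH$ be a finite $1/(10C_1)$-net, for the $\ell_1$ norm, of the nonempty compact set
\[
\mathcal Z=\big\{h\in[-1,1]^I:\textstyle\sum_jh_j=0,\ \|h\|_1=H\big\}.
\]
Let $\eps=\err(\G,\hG)$. We may assume $\eps<I/2$.

We first show that the set of loads of $\hG$ equals $\oX$. It contains $\oX$, for otherwise some halfspace would be feasible for $\G$ only. Suppose that it contains a point $Z\notin\oX$. The polytope $\oX$ is a prism of height $I$ in direction $e_{10}$, over a base of diameter at least $I$. So $Z$ is strictly separated from $\oX$ by a linear form whose maximizing face has diameter at least $I$. This face has a vertex $W$ with $\|Z-W\|\ge I/2$. A small perturbation of the form gives a halfspace $A$ with $A\cap\oX=\{W\}$ and $Z\in A$.

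For this coupling set, $X=W$ under every tariff. Take $b=-\lambda(Z-W)$ and let $\lambda\to\infty$. Comparison of potentials gives $\ip{Z-W}{\hat X-Z}\ge-o(1)$. Hence $\|\hat X-W\|\ge I/2-o(1)$, a contradiction.

Since utilities are bounded, $|\hat\Psi(\cdot,2\cdot\mathbf 1)-\Phi|$ is now bounded on all of $\R^T$ by some finite $\delta\ge I$. Apply Prop.~\ref{pr:key} with $\ell=L\to\infty$. Along a subsequence, the matrix with columns $\pi_j$ converges to a nonnegative $N\times I$ matrix $\Pi$ whose columns sum to one, and
\begin{equation}\label{eq:limit}
H\le C_1\|\Pi h\|_1+H/10+C_1\eps/\theta\qquad\text{for all }h\in\HH .
\end{equation}
The kernel of $\Pi$ has dimension at least $I-N$. A vertex of $\ker\Pi\cap[-1,1]^I$ therefore has at least $I-N$ coordinates equal to $\pm1$. Its coordinates sum to zero, because the columns of $\Pi$ sum to one. Scaling it down gives a point of $\mathcal Z\cap\ker\Pi$. As $\Pi$ does not increase $\ell_1$ norms, some $h\in\HH$ has $\|\Pi h\|_1\le1/(10C_1)$. Then \eqref{eq:limit} yields
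\[
\eps\ge\frac{4\theta H}{5C_1}=\frac{2\sqrt{I-N}}{25C_1^2}.
\]

\emph{Lower bound in (2).}
Let $J$ be the smallest power of two with $J\ge200C_1^2N$. If $\gamma_T$ is small enough, then $J\le I^{1/4}$ and $I$ exceeds any prescribed constant. Take $\mu=\lfloor I/J\rfloor$, $H=\mu J\ge I/2$ and $\theta=1/(10C_1\sqrt H)$. Let $\HH$ consist of the $J-1$ nonconstant rows of the Walsh--Hadamard matrix of order $J$. Choose $L=I/(C_0M)$ and $\ell=\theta I$. Then $P=I$, $\rho\le12I$, and $C_1\le\ell\le L$ for large $I$.

Let $\eps=\err_0(\G,\hG)$; this covers all intercepts with $\|b\|\le40I$. Let $V$ and $\hat V$ be the functions of Lemma~\ref{lm:dual}-(2) for the two games at slope $2\cdot\mathbf 1$. After adding a constant to one utility of $\hG$, we have $V(0)=\hat V(0)$, and so $|V-\hat V|\le32I\eps$ on the ball of radius $32I$. For $q\in\mathcal B$, the maxima in Lemma~\ref{lm:dual}-(2) are attained in this ball for both games. Hence $|\Psi-\hat\Psi|\le32I\eps$ on $\mathcal B$. Since $|\Psi-\Phi|\le100I$, Prop.~\ref{pr:key} applies with $\delta=100I(\eps+1)$. As $J^2\le\sqrt I$,
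\[
\frac\eps\theta+\frac\delta\ell+\frac{J\delta}L=O\big((\eps+1)\sqrt I\big).
\]

By orthogonality, $\sum_{h\in\HH}\|\sum_jh_j\pi_j\|^2\le J\sum_j\|\pi_j\|^2$. Thus some $h\in\HH$ satisfies
\[
\Big\|\sum_jh_j\pi_j\Big\|_1\le\sqrt{2NJ}\Big(\mu+\frac{4\delta}L\Big)\le\frac H{10C_1}+O\Big(\frac{J\delta}L\Big).
\]
Inequality \eqref{eq:key} becomes $H\le H/5+O((\eps+1)\sqrt I)$. For large $I$, this gives $\eps\ge\gamma_Tm\sqrt I$ after decreasing $\gamma_T$.\qed

\section{Proof of Thm.~\ref{th:exact}: Loads Determine Blocks}\label{app:nec}

In this appendix and the next, $n$ runs over the atomic populations of both games, and the weights of the second game are counted negatively. Equality of the block distributions means that every block has total weight zero. The optimality condition in \eqref{eq:surplus} gives, for positive $a$ and $a+\alpha$,
\begin{equation}\label{eq:shear}
x_n\big(q+\alpha x_n(q,a),\,a+\alpha\big)=x_n(q,a).
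\end{equation}
The map $q\mapsto q+\alpha x_n(q,a)$ is bi-Lipschitz, with inverse $q\mapsto q-\alpha x_n(q,a+\alpha)$.

At a fixed slope, call $q$ \emph{regular} if all $x_n$ are differentiable at $q$, if $q$ is a Lebesgue point of all $G_n$, and if $x_{n,s}(q)=x_{n',s}(q)$ implies $\nabla x_{n,s}(q)=\nabla x_{n',s}(q)$. Almost every signal is regular, since the gradient of a Lipschitz function vanishes almost everywhere on its zero set. Suppose that $(S,z)$ is a block of some population at a regular signal. Then all populations with $x_{n,S}=z$ have the same Jacobian rows indexed by $S$, so all of them have this block.

Assume (b). By Lemma~\ref{lm:dual}-(2), the total demands agree almost everywhere for each $a$ near $a^0$. Nonatomic demands do not depend on $a$. Hence $\sum_nw_nx_n(\cdot,a)$ does not depend on $a$ near $a^0$. Write $x_n$ and $G_n$ for the values at $a^0$. Fix a regular signal $\bar q$, a block $(S,z)$ occurring there, and $t\in S$. Let $W$ be the total weight of this block. We show that $W=0$.

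\emph{Step 1: an integral identity.}
For $\varphi_s\in C_c^\infty(\R)$ and small $\alpha$ supported on $S$, the integral
\[
\int\prod_s\varphi_s(q_s)\sum_nw_n\big(x_{n,t}(q,a^0+\alpha)-z_t\big)\,dq
\]
is constant in $\alpha$. Changing variables by \eqref{eq:shear}, it equals
\[
\sum_nw_n\int(x_{n,t}-z_t)\det\big[\varphi_s(q_s+\alpha_sx_{n,s})(\delta_{ss'}+\alpha_sG_{n,ss'})\big]_{s,s'\in S}\prod_{s\notin S}\varphi_s(q_s)\,dq .
\]
Only row $s$ depends on $\alpha_s$. For each $s\in S$, differentiate $k_s\ge1$ times in $\alpha_s$ at zero. We obtain
\begin{equation}\label{eq:identity}
\sum_nw_n\int(x_{n,t}-z_t)\det\big[\partial_{q_{s'}}\big(\chi_s(q_s)\,p_s(x_{n,s}(q))\big)\big]_{s,s'\in S}\prod_{s\notin S}\varphi_s(q_s)\,dq=0
\end{equation}
for $\chi_s=\varphi_s^{(k_s-1)}$ and $p_s(x)=x^{k_s}$.

We extend \eqref{eq:identity} to all $\chi_s\in C_c^\infty(\R)$ of integral zero and all $p_s\in C^1(\R)$ with $p_s(0)=0$. Since $x_n$ and $G_n$ are bounded, its left side is multilinear and continuous for the $W^{1,1}$ norms of the $\chi_s$ and the $C^1$ norms of the $p_s$ on a fixed compact interval.

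A test function is the $(k-1)$-th derivative of a test function exactly when its moments of orders $0,\dots,k-2$ vanish. Let $\chi$ have integral zero and moments $m_j$. If $k\ge3$, choose test functions $\zeta_j$ with $\int v^i\zeta_j(v)\,dv=\delta_{ij}$ for $0\le i,j\le k-2$. Then
\[
\chi-\sum_{j=1}^{k-2}m_j\lambda^{-1-j}\zeta_j(\cdot/\lambda)
\]
has the required vanishing moments, and tends to $\chi$ in $W^{1,1}$ as $\lambda\to\infty$. This proves the extension when the $p_s$ are monomials. Polynomial approximation in $C^1$ completes it.

\emph{Step 2: localization.}
For $s\in S$ we have $z_s>0$, since $x_{n,s}$ is nonnegative and has a nonzero gradient at $\bar q$. Take test functions $\chi,p_s,\varphi$ with $\int\chi=0$ and $\int\varphi=1$. For small $r>0$, we may insert in \eqref{eq:identity} the functions
\[
\chi\big((q_s-\bar q_s)/r\big),\qquad p_s\big((x-z_s)/r\big),\qquad\varphi\big((q_s-\bar q_s)/r\big).
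\]
Substitute $q=\bar q+rv$, divide by $r^{T-|S|+1}$, and let $r\to0$. Populations with $x_{n,S}(\bar q)\ne z$ contribute zero for small $r$. The others share the matrix $G=(G_{n,ss'}(\bar q))_{s,s'\in S}$. For them, $(x_{n,S}(\bar q+rv)-z)/r$ tends to $Gv_S$ locally uniformly, and $G_n(\bar q+rv)$ stays bounded and tends to $G_n(\bar q)$ in $L^1_{\rm loc}$. The limit is
\[
W\mathcal J=0,\qquad\mathcal J=\int_{\R^S}(Gv)_t\det\big[\partial_{v_{s'}}\big(\chi(v_s)\,p_s((Gv)_s)\big)\big]_{s,s'\in S}\,dv .
\]

\emph{Step 3: a choice with $\mathcal J\ne0$.}
Let $\chi$ be the derivative of a nonzero nonnegative test function. Then $\hat\chi(\xi)=\int\chi(v)e^{\xi v}dv$ is nonzero for all real $\xi\ne0$. Choose $p_s(y)=e^{\eta_sy}$ on an interval containing all relevant values of $(Gv)_s$, where $\eta_s\ne0$.

In $\mathcal J$, replace the factor $(Gv)_t$ by $e^{\tau(Gv)_t}$, and put $\xi=G(\eta+\tau e_t)$. The exponentials combine into $\prod_se^{\xi_sv_s}$, and row $s$ of the remaining determinant depends only on $v_s$. Integrating row by row gives
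\[
\prod_s\hat\chi(\xi_s)\,\det\big(\diag(\eta)G-\diag(\xi)\big)=(-1)^{|S|}\prod_s\frac{\hat\chi(\xi_s)}{\eta_s}\,\det\big(\mathcal L+\tau\diag((G_{st}\eta_s)_s)\big),
\]
where $\mathcal L$ is the graph Laplacian on $S$ with edge weights $G_{ss'}\eta_s\eta_{s'}$. Its determinant is zero. By the matrix-tree theorem, all its diagonal cofactors equal
\[
\mathcal K(\eta)=\sum_{\text{spanning trees }\Gamma}\ \prod_{ss'\in\Gamma}G_{ss'}\eta_s\eta_{s'},
\]
with $\mathcal K=1$ if $|S|=1$. Differentiating at $\tau=0$ gives
\[
\mathcal J=(-1)^{|S|}\,\mathcal K(\eta)\,(G\eta)_t\prod_s\frac{\hat\chi((G\eta)_s)}{\eta_s}.
\]

No row of $G$ vanishes, so $\mathcal J\ne0$ for generic $\eta$ provided that the polynomial $\mathcal K$ is nonzero. Since $S$ is connected, we can order it so that each vertex after the first is adjacent to an earlier one. There is a unique spanning tree with lexicographically largest degree sequence: visit the vertices in order, and join each to all its neighbors not yet reached. The monomial of this tree cannot cancel. Hence $\mathcal K\not\equiv0$ and $W=0$.\qed

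\section{Proof of Thm.~\ref{th:exact}: Blocks Determine Loads}\label{app:suf}

Assume (c) and tameness. We first prove that if all blocks have weight zero almost everywhere at a slope $a$, then the same holds at any positive slope $a+\alpha e_t$, where $\alpha\in\R$.

Let $\Sigma_n(q)=q+\alpha x_{n,t}(q,a)e_t$. This map is an increasing homeomorphism of each line parallel to $e_t$. By \eqref{eq:shear}, for almost every $q$ the Jacobian of the new demand at $\Sigma_n(q)$ is
\[
G_n-\frac\alpha{1+\alpha G_{n,tt}}\,G_ne_te_t^\top G_n .
\]
It inherits the zero rows and every block-diagonal decomposition of $G_n$. The inverse change of slope shows the converse. So the blocks of $n$ at $(\Sigma_n(q),a+\alpha e_t)$ are its blocks at $(q,a)$.

The demands at slope $a$ are definable. Apply the $C^1$ cell decomposition theorem \cite[Ch.~7]{vdD}, with $q_t$ as the last coordinate. Up to a null set, $\R^{T-1}$ is a finite union of open cells. Above each of them, finitely many ordered continuous graphs, called \emph{walls}, cut the cylinder into open \emph{strips}, with these properties:
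\begin{itemize}
\item on each strip, all $x_n$ are $C^1$, and each entry of each $G_n$ vanishes everywhere or nowhere;
\item on each strip and each wall, each difference $x_{n,s}-x_{n',s}$ vanishes everywhere or nowhere.
\end{itemize}
In particular, all blocks have weight zero at every point of every strip.

Fix a line parallel to $e_t$ in such a cylinder, and a pair $(S,z)$. Let $E_n$ be the set of points of the line, outside the walls, at which $n$ has the block $(S,z)$. Then $\sum_nw_n1_{E_n}=0$. It suffices to prove that
\begin{equation}\label{eq:step}
\sum_nw_n1_{\Sigma_n(E_n)}=0
\end{equation}
outside the finitely many images of wall points. If $t\in S$, each $\Sigma_n$ acts on $E_n$ as the same translation by $\alpha z_te_t$, and \eqref{eq:step} follows.

Suppose that $t\notin S$. Each $E_n$ is then a union of whole intervals between walls. The left side of \eqref{eq:step} is a step function that vanishes near $-\infty$, so we only need to show that its jumps cancel. Fix a wall point $\bar q$ on the line and a number $\xi$, and let
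\[
\CC=\{n:x_{n,S}(\bar q)=z,\ x_{n,t}(\bar q)=\xi\}.
\]
Let $\CC^+$ and $\CC^-$ be the members of $\CC$ that have the block $(S,z)$ just above and just below $\bar q$. Each jump is a sum of differences $w(\CC^+)-w(\CC^-)$, where $w(\cdot)$ denotes total weight. We may assume that there is some $n_0\in\CC^+\cup\CC^-$.

All members of $\CC$ have the same restriction of $x_{n,S}$ to the wall. Take $n\in\CC\setminus\CC^+$. Let $S'$ be its component containing $t$ on the upper strip, with $S'=\emptyset$ if there is none. For $s\in S\setminus S'$, the function $x_{n,s}$ does not depend on $q_t$ on this strip, so it is determined by its restriction to the wall. Along our line, row $s$ of $G_n$ therefore equals row $s$ of $G_{n_0}$, taken on a side where $n_0$ has the block.

If $S\cap S'$ were empty, $n$ would belong to $\CC^+$. If $S\cap S'$ and $S\setminus S'$ were both nonempty, connectedness of $S$ for $n_0$ would give an edge of $n$ leaving $S'$. Both cases are impossible, so $S\cup\{t\}\subset S'$.

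Any population sharing the block of $n$ on $S'$ in the upper strip belongs to $\CC$ by continuity, and does not belong to $\CC^+$. Thus $\CC\setminus\CC^+$ is partitioned into the full sets of holders of certain blocks containing $t$. Each such set has weight zero, so $w(\CC^+)=w(\CC)$. Likewise $w(\CC^-)=w(\CC)$, which proves \eqref{eq:step}.

Changing the slopes one at a time, we conclude that for every $a$ all blocks have weight zero almost everywhere. At a regular signal, populations sharing a block share the corresponding Jacobian rows. Hence $\sum_nw_nG_n=0$ almost everywhere, and $\sum_nw_nx_n(\cdot,a)$ is constant. This constant does not depend on $a$. Indeed, for generic $v$ and $\lambda\to\infty$, each $x_n(\lambda v,a)$ tends to the unique maximizer of $\ip v\cdot$ on $\X_n$.

The difference of the total demands is therefore independent of $a$, and it vanishes at $a^0$. For each $a$, the two functions $\Psi(\cdot,a)$ thus differ by a constant. Lemma~\ref{lm:dual}-(1) gives (a).\qed

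\end{document}
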